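# Exact convergence rates of a Dykstra-type projection algorithm for semialgebraic sets without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dykstra-type algorithm of Wang and Pong projects a point $\bar v$ onto a nonempty set $\bigcap_{i=1}^\ell A_i^{-1}C_i$, and it is Dykstra's algorithm when every $A_i=I$. We determine its actual rate when the closed convex sets $C_i$ are semialgebraic, or more generally definable in a polynomially bounded o-minimal structure. No constraint qualification is assumed. For every $\bar v$ outside a set of lower dimension, the primal error either tends to zero linearly or lies between two positive multiples of $t^{-\kappa}$. The exponent $\kappa$ ranges over a finite set and is never $1$. It is less than $1$ exactly when no Lagrange multiplier exists. In that case we identify the leading term of the error: the $t$-th iterate is asymptotic to the point with parameter $(1-\kappa)/(2t)$ on Browder's path for the associated cyclic projection map. Moreover, $\kappa=\nu/(2-\nu)$, where $\nu$ is the Hölder exponent of the optimal value under relaxation of the constraints. Examples show that every positive rational $\kappa\ne1$ occurs, and that at an exceptional point the error can have order $1/(t\log t)$.

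**Key words.** Dykstra's projection algorithm, exact convergence rate, Browder's path, semialgebraic sets, dual nonattainment

**MSC codes.** 90C25, 90C31, 47H09, 14P10

## 1. Introduction

Let $C_i\subseteq\mathbb R^{m_i}$ be closed convex sets and $A_i\in\mathbb R^{m_i\times n}$ nonzero matrices, $i=1,\dots,\ell$, with $C:=\bigcap_iA_i^{-1}C_i\neq\emptyset$. We consider the best approximation problem

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|x-\bar v\|^2\quad\text{s.t.}\quad A_ix\in C_i,\ \ i=1,\dots,\ell,\tag{1.1}$$

whose solution is denoted by $x^*$. For $A_i=I$, Dykstra's algorithm [4] finds $x^*$ by projecting onto one set at a time. It is a block coordinate method for the dual problem [13], and it converges linearly for polyhedral sets [10].

Wang and Pong [20] extended the algorithm to (1.1) and obtained rates for nonpolyhedral sets. They assume that the sets are $C^{1,\alpha}$-cone reducible, that $\bigcap_iA_i^{-1}\operatorname{ri}C_i\ne\emptyset$, and that $\bar v-x^*$ lies in the relative interior of the normal cone of $C$ at $x^*$. The iterates then converge linearly if $\alpha=1$, and at the rate $O(t^{-\alpha^2/(2-2\alpha)})$ if $\alpha<1$. Pinto [19] derived rates for Dykstra's algorithm from a modulus of regularity, which covers basic semialgebraic convex sets. Contraction estimates based on subspace correction appear in [21]. Under Hölder error bounds, rates are known for cyclic projections [3] and for Halpern iterations [2].

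These results are upper bounds, so they leave open how fast the algorithm really is on a given problem. For alternating projections, exact rates were found in [18] for certain intersections of a semialgebraic set with a line. We know of no general result of this kind for Dykstra's algorithm.

We prove one for semialgebraic sets, and more generally for sets definable in a polynomially bounded o-minimal structure. Let $e_t$ measure the distance of the iterate $x^t$, and of the $\ell$ projections computed in sweep $t$, from their limits; see (3.1). Theorem 6.2 gives the following for all $\bar v$ outside a set of dimension less than $n$.

- **If a Lagrange multiplier exists**, then either $e_t\to0$ linearly or $e_t$ has exact order $t^{-\kappa}$ with $\kappa>1$. If the assumptions of [20] also hold with $\alpha<1$, then $\kappa\ge1/(1-\alpha)$, and this bound is attained.
- **If no multiplier exists**, then $t^\kappa(x^t-x^*)$ converges to a nonzero vector for some $\kappa<1$. The exponent is given by the sensitivity of the optimal value of (1.1). The vector is given by the fixed point equation $x=\mathcal T(\lambda\bar v+(1-\lambda)x)$ with $\lambda=(1-\kappa)/(2t)$. Here $\mathcal T$ is one sweep without Dykstra's corrections, so $\mathcal T=\operatorname{Proj}_{C_\ell}\circ\dots\circ\operatorname{Proj}_{C_1}$ in the classical case.

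The second statement is the main contribution. In that situation the dual iterates are unbounded, so there is no limit point at which to apply a Kurdyka–Łojasiewicz inequality. In the first situation we obtain the order of the error, but neither a leading term nor a formula for $\kappa$.

The closest results on exact rates concern continuous gradient trajectories. Kurdyka, Mostowski and Parusiński [15, Proposition 6.2] showed that an analytic function behaves like a power of the distance along a convergent trajectory. Choi and Hung [8] obtained exact rates in time, and trajectories tending to infinity are treated in [11]. Our Proposition 4.2 is a discrete, nonsmooth counterpart of the estimates in [8, 15] for the dual objective.

Two further obstacles are specific to Dykstra's algorithm. First, a sweep is an implicit gradient step with respect to a matrix that is in general *not symmetric*. Second, the dual gap ordinarily controls only the square of the primal error, and only from one side.

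Sections 2 and 3 contain preliminaries and two results valid for arbitrary closed convex sets. Section 4 finds the order of the dual gap. Section 5 determines the dual asymptotics when there is no multiplier. Section 6 transfers these results to the primal iterates and gives examples.

## 2. Notation and preliminaries

The closed ball with center $y$ and radius $R$ is $B(y,R)$, and $\sigma_D$ is the support function of $D$. We write $a_t\lesssim b_t$ if $a_t\le Kb_t$ for a constant $K$ and all large $t$, and $a_t\asymp b_t$ if also $b_t\lesssim a_t$. The same symbols are used for a real parameter tending to $0$ or $\infty$. Unless stated otherwise, constants may depend on all the data, including $\bar v$.

We use an elementary chain rule. Let $g$ be convex, let $y(\cdot)$ and $g(y(\cdot))$ be differentiable at $\tau$, and let $w\in\partial g(y(\tau))$. Since $\tau$ minimizes $g(y(\cdot))-\langle w,y(\cdot)\rangle$,

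$$(g\circ y)'(\tau)=\langle w,y'(\tau)\rangle.\tag{2.1}$$

*Definable* refers to a fixed polynomially bounded o-minimal structure on the real field [12]. The numbers $\lambda$ for which $\tau\mapsto\tau^\lambda$ is definable form a field $\mathbb F$. The basic example is the class of semialgebraic sets, where $\mathbb F=\mathbb Q$. Another, with $\mathbb F=\mathbb R$, contains all $p$-norm balls and $p$-cones [17].

We freely use the monotonicity theorem, $C^1$ cell decomposition, uniform finiteness and definable choice, all with parameters [12]. A definable subset of $\mathbb R^n$ with empty interior has a closure of dimension less than $n$. We also need two facts on asymptotics.

**(F1)** [17, Proposition 5.2] Let $\varphi:\Pi\times(0,\infty)\to\mathbb R^k$ be definable. There is a finite subset of $\mathbb F$ with the following property. For each $\pi\in\Pi$, either $\varphi(\pi,\tau)=0$ for large $\tau$, or $\tau^{-\lambda}\varphi(\pi,\tau)$ has a finite nonzero limit as $\tau\to\infty$ for some $\lambda$ in that subset. The same holds as $\tau\downarrow0$.

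**(F2)** If $\varphi$ is definable, $0\ne\lambda\in\mathbb F$ and $\tau^{-\lambda}\varphi(\tau)\to c\in\mathbb R^k$ as $\tau\to\infty$, then $\tau^{1-\lambda}\varphi'(\tau)\to\lambda c$. Indeed, each coordinate of $\tau^{1-\lambda}\varphi'(\tau)$ is eventually monotone, and l'Hôpital's rule identifies its limit.

The next lemma is of a type familiar from stratification theory; compare [16].

**Lemma 2.1.** *Let $U\subseteq\mathbb R^n$ be nonempty, open and definable. Let $\varphi(v,\tau)$ be a definable map, defined for each $v\in U$ when $\tau$ is large, with a finite limit $\varphi_0(v)$ as $\tau\to\infty$. Then there are an open box $U'\subseteq U$ and $\tau_0$ such that $\varphi_0$ is $C^1$ on $U'$, $\varphi$ is $C^1$ on $U'\times(\tau_0,\infty)$, and $D_v\varphi(v,\tau)\to D\varphi_0(v)$ for all $v\in U'$.*

*Proof.* Cell decomposition gives the smoothness after $U$ is shrunk. We may then assume that $\varphi$ is scalar and $\varphi_0=0$. The limit of $\partial_{v_i}\varphi(v,\tau)$ exists in $[-\infty,\infty]$ and is definable in $v$.

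Suppose that this limit is nonzero on an open set. By cell decomposition there are a box $U''$ and $c,\tau_1>0$ such that, after a possible change of sign, $\partial_{v_i}\varphi>c$ on $U''\times(\tau_1,\infty)$. Integration along a segment contradicts $\varphi\to0$. Hence all these limits vanish off a nowhere dense set. ∎

## 3. The algorithm and its dual iterates

In this section the $C_i$ are arbitrary closed convex sets with $C\neq\emptyset$. Put $m=\sum_im_i$, $A^T=[A_1^T\ \cdots\ A_\ell^T]$, $D=C_1\times\dots\times C_\ell$ and $\gamma_i=\|A_i\|^2$.

**Algorithm** [20]. Set $x^0=\bar v$ and $y^0=0\in\mathbb R^m$. For $t=1,2,\dots$, set $x_0^t=x^{t-1}$, compute for $i=1,\dots,\ell$

$$\begin{aligned}
z_i^t&=\operatorname{Proj}_{C_i}(\gamma_iy_i^{t-1}+A_ix_{i-1}^t),\\
y_i^t&=y_i^{t-1}+\gamma_i^{-1}(A_ix_{i-1}^t-z_i^t),\\
x_i^t&=x_{i-1}^t-A_i^T(y_i^t-y_i^{t-1}),
\end{aligned}$$

and set $x^t=x_\ell^t$.

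Thus $x^t=\bar v-A^Ty^t$. The *primal error* is

$$e_t:=\|x^t-x^*\|+\|z^t-Ax^*\|.\tag{3.1}$$

In Dykstra's algorithm $z_i^t=x_i^t$, so that $e_t\asymp\max_{1\le i\le\ell}\|x_i^t-x^*\|$.

We normalize the dual objective as

$$h(y):=\tfrac12\|A^Ty\|^2-\langle\bar v,A^Ty\rangle+\sigma_D(y)+f(x^*).$$

By [20, Proposition 3.1], $\inf h=0$. A *multiplier* is a minimizer of $h$. With $x=\bar v-A^Ty$, we have $\partial h(y)=\partial\sigma_D(y)-Ax$ and

$$h(y)=\tfrac12\|x-x^*\|^2+\sigma_D(y)-\langle y,Ax^*\rangle\ge\tfrac12\|x-x^*\|^2.\tag{3.2}$$

For $w\in\partial h(y)$ and any $y'$,

$$h(y')\ge h(y)+\langle w,y'-y\rangle+\tfrac12\|A^T(y'-y)\|^2.\tag{3.3}$$

Define a block triangular matrix $M$ by $(Mu)_i=\gamma_iu_i-\sum_{j\ge i}A_iA_j^Tu_j$, and put $L=\|M\|+1$ and $\mu=\frac12\min_i\gamma_i$. Then

$$Q(u):=\langle Mu,u\rangle+\tfrac12\|A^Tu\|^2=\sum_i\big(\gamma_i\|u_i\|^2-\tfrac12\|A_i^Tu_i\|^2\big)\ge\mu\|u\|^2.\tag{3.4}$$

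Finally, let
$$\delta_t=h(y^t),\qquad s^t=y^t-y^{t-1},\qquad w^t=z^t-Ax^t.$$
Note that $e_t\asymp\|x^t-x^*\|+\|w^t\|$.

**Proposition 3.1.** *For $t\ge1$,*

$$w^t=-Ms^t\in\partial h(y^t),\qquad \delta_{t-1}-\delta_t\ge Q(s^t)\ge\mu\|s^t\|^2.\tag{3.5}$$

*Moreover, $\delta_t\to0$.*

*Proof.* The vector $y_i^t$ is normal to $C_i$ at $z_i^t$. Hence $z^t\in\partial\sigma_D(y^t)$ and $w^t\in\partial h(y^t)$. The relations $z_i^t=A_ix_{i-1}^t-\gamma_is_i^t$ and $x_{i-1}^t=x^t+\sum_{j\ge i}A_j^Ts_j^t$ give $w^t=-Ms^t$. The decrease is (3.3) with $y=y^t$ and $y'=y^{t-1}$.

For the last claim we argue as in [4]. Since $\sum_t\|s^t\|^2<\infty$, we have $\|y^t\|=O(\sqrt t)$ and $\liminf\sqrt t\|s^t\|=0$. For any $y'$, we have $\delta_t\le h(y')+L\|s^t\|\|y^t-y'\|$. Hence $\lim\delta_t\le\inf h=0$. ∎

Inequality (3.5) controls the steps only on average. The following lemma gives pointwise control. Its counting of directions on the sphere recalls the theory of self-contracted curves [9].

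**Lemma 3.2 (stability of the steps).** *There is a constant $K_0$, depending only on $A_1,\dots,A_\ell$, with the following property. Let $\bar s\in\ker A^T$, $u^t=s^t-\bar s$, $\varepsilon\geq 0$ and $1\le p\le q$. If $|\langle Mu^t,\bar s\rangle|\le\varepsilon^2$ for $p\le t\le q$, then*
$$\|u^q\|\le K_0(\|u^p\|+\varepsilon).$$
*In particular, $\|s^q\|\le K_0\|s^p\|$ whenever $p\le q$.*

*Proof.* Assume $u^q\ne0$. Let $K>1$ and $J\in\mathbb N$ be constants to be chosen, and put $\theta_k=K^{-k}\|u^q\|$. It suffices to derive a contradiction from
$$\|u^p\|\le\theta_J\quad\text{and}\quad\varepsilon^2\le\mu\theta_J^2/4.$$
In this proof, constants in $O(\cdot)$ depend only on $L$ and $\mu$.

For $1\le k\le J$, let $p_k\in[p,q)$ be the last index with $\|u^{p_k}\|\le\theta_k$. Put
$$\xi_k=\sum_{p_k<t\le q}u^t,\qquad \Lambda_k=\sum_{p_k<t\le q}\|u^t\|,\qquad n_k=q-p_k\le\Lambda_k/\theta_k.$$

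The function $\tilde h=h+\langle M\bar s,\cdot\rangle$ also satisfies (3.3), and $-Mu^t\in\partial\tilde h(y^t)$. Therefore, for $p<t\le q$,
$$\begin{aligned}
\tilde h(y^{t-1})-\tilde h(y^t)&\ge\mu\|u^t\|^2-\varepsilon^2,\\
\tilde h(y^{p_k})-\tilde h(y^q)&\le L\theta_k\|\xi_k\|+n_k\varepsilon^2-\tfrac12\|A^T\xi_k\|^2.
\end{aligned}$$
For $p_k<t\le q$ we have $2\varepsilon^2\le\mu\|u^t\|^2/2$. Summing the first inequality and comparing with the second gives

$$\mu\sum_{p_k<t\le q}\|u^t\|^2+\|A^T\xi_k\|^2\le2L\theta_k\|\xi_k\|.\tag{3.6}$$

The sum in (3.6) is at least $\theta_k\Lambda_k$, is at least $K^2\theta_k^2$, and is nondecreasing in $k$. Hence $\xi_k\ne0$ and

$$\Lambda_k=O(\|\xi_k\|),\qquad\|A^T\xi_k\|=O(K^{-1}\|\xi_k\|),\qquad\Lambda_k=O(K^{-1}\|\xi_j\|)\ \ (k<j).\tag{3.7}$$

Let $k<j$ and $p_k<t\le q$. Monotonicity of $\partial\tilde h$ gives $\langle Mu^t-Mu^{p_j},y^t-y^{p_j}\rangle\le0$. The vector $y^t-y^{p_j}-(t-p_j)\bar s$ has norm at most $\Lambda_j$ and lies within $\Lambda_k$ of $\xi_j$. Using $\theta_j\le\|u^t\|/K$ and (3.7), we get
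$$\langle Mu^t,\xi_j\rangle\le L\|u^t\|\Lambda_k+L\theta_j\Lambda_j+2n_j\varepsilon^2\le O(K^{-1})\|u^t\|\|\xi_j\|.$$

Sum over $t$ and write $\hat\xi_k=\xi_k/\|\xi_k\|$. This gives $\langle M\hat\xi_k,\hat\xi_j\rangle\le O(K^{-1})$. On the other hand, $\langle M\hat\xi_k,\hat\xi_k\rangle\ge\mu-O(K^{-2})$ by (3.4) and (3.7). For $K$ large enough, the unit vectors $\hat\xi_1,\dots,\hat\xi_J$ in $\mathbb R^m$ are therefore at mutual distance at least $\mu/(2L)$. This is impossible for $J$ large enough. ∎

## 4. The order of the dual gap

From now on the following assumption is in force.

**Assumption 4.1.** Each $C_i$ is closed, convex and definable, and $C\ne\emptyset$.

We first show that the dual iterates can travel a substantial distance only by crossing one of finitely many levels of $h$. The proof uses curves of nearly minimal slope, as in [14], and the length estimate of [1].

**Lemma 4.1.** *There is a finite set $\mathcal B\subset\mathbb F$ with the following property. For each $\bar v\in\mathbb R^n$ and $\bar y\in\mathbb R^m$ there are finitely many functions $\varphi_j:(0,\infty)\to(0,\infty)$ such that:*

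1. *As $R\downarrow0$, and also as $R\to\infty$, each $\varphi_j(R)$ has exact order $R^\beta$ for some $\beta\in\mathcal B$. The two exponents may differ.*
2. *If $p<q$, $y^p,\dots,y^q\in B(\bar y,R)$, $\delta_q>0$, and no $\varphi_j(R)$ lies in $[\delta_q,\delta_p]$, then*
$$\|y^q-y^p\|\le2\sqrt{\delta_p/\mu}+R/16.$$

*Proof.* For $\delta>0$, put
$$\Phi(\delta)=\inf\{\|w\|:\ w\in\partial h(y),\ y\in B(\bar y,R),\ h(y)=\delta\}\in(0,\infty].$$
Positivity follows from (3.3) with a point $y'$ satisfying $h(y')\le\delta/2$. Where $\Phi$ is finite, choose an admissible pair $(y(\delta),w(\delta))$ with $\|w(\delta)\|\le2\Phi(\delta)$, definably in $(\bar v,\bar y,R,\delta)$.

Remove finitely many points from $(0,\infty)$ so that on each remaining interval one of two things holds: either $\Phi\equiv\infty$, or $\Phi$ is finite and monotone and $y(\cdot)$ is $C^1$ with monotone coordinates. Given $\zeta\in[-1,1]$, remove also, for each coordinate of $y(\delta)-\bar y$, the boundary points of the set where that coordinate equals $\zeta R$.

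The removed points form a definable family of finite sets with parameters $(\bar v,\bar y,\zeta,R)$. They are thus contained among the values of finitely many positive definable functions of these parameters. Applying (F1) in the variable $R$ gives $\mathcal B$. Fix an integer $N\ge32mL/\mu$, and let the $\varphi_j$ be these functions for $\zeta\in N^{-1}\mathbb Z\cap[-1,1]$.

In the situation of item 2, $\Phi(\delta_t)\le L\|s^t\|$ for $p<t\le q$. So $\Phi$ is finite on $[\delta_q,\delta_p]$. On that interval each coordinate of $y(\cdot)$ is monotone and varies by at most $R/N$. By (2.1), $1\le2\Phi\|y'\|$, whence
$$\int_{\delta_q}^{\delta_p}\frac{d\delta}{\Phi(\delta)}\le\frac{2mR}N\le\frac{\mu R}{16L}.$$

Let $I_t=\int_{\delta_t}^{\delta_{t-1}}d\delta/\Phi$. Put $t'=t$ for all $t$ if $\Phi$ is nonincreasing, and $t'=t-1$ otherwise. For $p+2\le t\le q$, (3.5) gives $\mu\|s^t\|^2\le L\|s^{t'}\|I_t$, and hence
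$$2\|s^t\|\le\|s^{t'}\|+(L/\mu)I_t.$$
Summation yields $\sum_{t=p+1}^q\|s^t\|\le2\|s^{p+1}\|+R/16$. Finally, $\|s^{p+1}\|\le\sqrt{\delta_p/\mu}$. ∎

**Proposition 4.2.** *There is a finite set $\mathcal R\subset\mathbb F\cap(0,\infty)$ with $1\notin\mathcal R$ such that, for every $\bar v$, one of the following holds.*

1. *$\delta_t\to0$ linearly (possibly in finitely many steps), and $y^t$ converges to a multiplier.*
2. *For some $\rho\in\mathcal R$,*
$$\delta_t\asymp t^{-\rho},\qquad r_t\asymp t^{(1-\rho)/2},\qquad\|w^t\|\asymp\|s^t\|\asymp t^{-(1+\rho)/2}.\tag{4.1}$$
*If $\rho>1$, then $y^t$ converges to a multiplier $\bar y$ and $r_t=\|y^t-\bar y\|$. If $\rho<1$, then $r_t=\|y^t\|$.*

*Proof.* If some $\delta_t=0$, the sequence is constant from then on. Assume that all $\delta_t>0$.

*Step 1: convergence or escape.* Suppose that $\bar y$ is a cluster point, and let $R>0$. Choose $p$ with
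$$\|y^p-\bar y\|\le R/4,\qquad\sqrt{\delta_p/\mu}\le R/16,\qquad\delta_p<\min_j\varphi_j(R).$$
If $y^p,\dots,y^{q-1}\in B(\bar y,R/2)$, then $y^q\in B(\bar y,R)$, and Lemma 4.1 gives $y^q\in B(\bar y,R/2)$. Thus $y^t\to\bar y$, and $h(\bar y)=0$ by lower semicontinuity.

If there is no cluster point, put $\bar y=0$. In either case, $r_t=\|y^t-\bar y\|$ is positive for large $t$ and tends to $0$ or to $\infty$.

*Step 2: $\delta_t$ is comparable to a power of $r_t$.* Let $t$ be large with $\delta_t\le\mu r_t^2/256$. Let $t^+>t$ be the first index with $\|y^{t^+}-y^t\|\ge r_t/2$. The steps after $t$ have length at most $r_t/16$, so $r_t/4\le r_k\le2r_t$ for $t\le k\le t^+$. Lemma 4.1 with $R=2r_t$ forces some $\varphi_j(2r_t)$ to lie in $[\delta_{t^+},\delta_t]$. Hence there is $\beta(t)\in\mathcal B$ with

$$\delta_{t^+}\lesssim r_t^{\beta(t)}\lesssim\delta_t,\tag{4.2}$$

where the constants do not depend on $t$.

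If instead $\delta_t>\mu r_t^2/256$, put $\beta(t)=2$. The second inequality in (4.2) still holds. For large $t$ this case can occur only if $r_t\to0$.

Among the values taken infinitely often by $\beta(t)$, let $\beta$ be the largest if $r_t\to0$, and the smallest if $r_t\to\infty$. Then $\delta_t\gtrsim r_t^\beta$. In particular, $\beta<0$ if $r_t\to\infty$.

Suppose that $r_t\to0$ and $\beta\le2$. Convexity gives $\delta_t\le\|w^t\|r_t\lesssim\|s^t\|\sqrt{\delta_t}$. By (3.5), $\delta_{t-1}-\delta_t\gtrsim\delta_t$, which is case 1.

In the remaining cases, take a large $t$ with $\beta(t)=\beta$. Then $t^+$ is defined, and (4.2) gives
$$r_{t^+}^{\beta(t^+)}\lesssim\delta_{t^+}\lesssim r_{t^+}^\beta.$$
The extremal choice of $\beta$ forces $\beta(t^+)=\beta$. We can therefore iterate $t\mapsto t^+$, and $\delta\lesssim r^\beta$ holds at all the resulting indices. Between two consecutive ones, $\delta$ decreases and $r$ changes by a bounded factor. Hence $\delta_t\asymp r_t^\beta$.

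*Step 3: dependence on $t$.* Put $\rho=\beta/(\beta-2)$. Then $\rho>1$ if $\beta>2$, and $0<\rho<1$ if $\beta<0$. These numbers, for $\beta\in\mathcal B\setminus[0,2]$, form the set $\mathcal R$.

Since $\|s^{t+1}\|\le\sqrt{\delta_t/\mu}=o(r_t)$, we have $r_{t+1}/r_t\to1$ and $\delta_{t+1}\asymp\delta_t$. If $q$ is the first index with $\delta_q\le\delta_t/2$, then $r_q\asymp r_t$. By convexity,

$$\delta_t/2\le\|w^t\|\|y^t-y^q\|\lesssim\|w^t\|r_t.\tag{4.3}$$

Thus $\delta_{t-1}-\delta_t\gtrsim\delta_t^2/r_t^2\asymp\delta_t^{1+1/\rho}$. It follows that $\delta_t^{-1/\rho}-\delta_{t-1}^{-1/\rho}\gtrsim1$, so $\delta_t\lesssim t^{-\rho}$.

For the lower bound, fix a large constant $K$ and let $p$ be the last index with $\delta_p\ge K\delta_t$. Then $\delta_p\asymp\delta_t$ and $|r_p-r_t|\ge r_t/2$. By Cauchy–Schwarz and (3.5),
$$r_t^2/4\le(t-p)\delta_p/\mu\lesssim t\delta_t.$$
This gives $\delta_t\gtrsim t^{-\rho}$, and the order of $r_t$ follows.

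Finally, Lemma 3.2 and (3.5) give $t\|s^t\|^2\lesssim\delta_{\lfloor t/2\rfloor}$. Together with (4.3) and $\|w^t\|\le L\|s^t\|$, this completes (4.1). ∎

## 5. Asymptotics in the absence of multipliers

### 5.1. The exponent

For $\varepsilon,\lambda>0$, define
$$V(\varepsilon)=f(x^*)-\min\{f(x):\operatorname{dist}(Ax,D)\le\varepsilon\},\qquad P(\lambda)=\inf_y\{h(y)+\lambda\|y\|^2\}.$$
Neither function involves the algorithm or the order of the sets.

**Lemma 5.1.** *No multiplier exists if and only if (4.1) holds with $\rho<1$. In that case, with $a:=(1-\rho)/2$,*

$$a\langle w^t,y^t\rangle=-(\rho+o(1))\delta_t,\tag{5.1}$$

*and $P(\lambda)\asymp\lambda^\rho$ and $V(\varepsilon)\asymp\varepsilon^{2\rho/(1+\rho)}$ as $\lambda,\varepsilon\downarrow0$.*

*Proof.* All other cases of Proposition 4.2 produce a multiplier. Assume (4.1) with $\rho<1$, and put $\beta=-\rho/a$. For some $K$ and all large $t$, the pair $(y^t,w^t)$ lies in the definable set
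$$\{(y,w):\ w\in\partial h(y),\ K^{-1}\le h(y)\|y\|^{-\beta}\le K,\ \|w\|\|y\|\le Kh(y)\}.$$

Suppose that (5.1) fails. Then, for some $\varepsilon>0$, this set contains pairs with $|\langle w,y\rangle/h(y)-\beta|\ge\varepsilon$ and $\|y\|=R$ for arbitrarily large $R$, hence for all large $R$. Choose such pairs $(y(R),w(R))$ definably. By (F2),
$$Ry'(R)=y(R)+o(R),\qquad R(h\circ y)'(R)=(\beta+o(1))h(y(R)).$$
Now (2.1) gives $\langle w,y\rangle=(\beta+o(1))h(y)$, a contradiction. This proves (5.1).

In particular, $\langle w^t,y^t\rangle\le0$ for large $t$. By convexity, $h(y)\ge\delta_t-\|w^t\|\|y\|$ for every $y$. So either $h(y)\ge\delta_t/2$ or $\|y\|\ge\delta_t/(2\|w^t\|)\asymp t^a$. Hence $P(1/t)\gtrsim t^{-\rho}$. Testing with $y^t$ gives the reverse bound, and monotonicity gives $P(\lambda)\asymp\lambda^\rho$. A multiplier would imply $P(\lambda)=O(\lambda)$, so none exists.

If $\operatorname{dist}(Ax,D)\le\varepsilon$, then $\sigma_D(y)\ge\langle y,Ax\rangle-\varepsilon\|y\|$. Completing the square in $h$ gives $V(\varepsilon)\le h(y)+\varepsilon\|y\|$. On the other hand, $\sigma_D(y^t)=\langle y^t,z^t\rangle$ gives

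$$f(x^*)-f(x^t)=\delta_t-\langle w^t,y^t\rangle,\tag{5.2}$$

and $\operatorname{dist}(Ax^t,D)\le\|w^t\|$. Thus $V(\|w^t\|)\asymp\delta_t$. The order of $V$ follows from (4.1) and monotonicity. ∎

### 5.2. Browder's path

Define
$$\mathcal T_i(x)=x-\gamma_i^{-1}A_i^T\big(A_ix-\operatorname{Proj}_{C_i}(A_ix)\big),\qquad\mathcal T=\mathcal T_\ell\circ\dots\circ\mathcal T_1.$$
The map $\mathcal T_i$ is the gradient step used in the CQ algorithm [6]. It is nonexpansive, and it equals $\operatorname{Proj}_{C_i}$ if $A_i=I$. For $0<\lambda<1$, the contraction principle gives a unique solution $\hat x(\lambda)$ of

$$\hat x(\lambda)=\mathcal T\big(\lambda\bar v+(1-\lambda)\hat x(\lambda)\big).\tag{5.3}$$

This is a standard form of Browder's approximating path [5]. It is definable in $(\bar v,\lambda)$.

The path has a dual description that involves the same matrix $M$ as the algorithm. Put
$$b_0=\lambda\bar v+(1-\lambda)\hat x(\lambda),\qquad b_i=\mathcal T_i(b_{i-1}),$$
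$$\hat z_i=\operatorname{Proj}_{C_i}(A_ib_{i-1}),\qquad\hat y_i(\lambda)=\frac{A_ib_{i-1}-\hat z_i}{\lambda\gamma_i}.$$
Then $b_{i-1}=\hat x+\lambda\sum_{j\ge i}A_j^T\hat y_j$, and $\hat y_i$ is normal to $C_i$ at $\hat z_i$. Consequently,

$$\hat x(\lambda)=\bar v-A^T\hat y(\lambda),\qquad\hat w(\lambda):=\hat z-A\hat x=-\lambda M\hat y(\lambda)\in\partial h(\hat y(\lambda)).\tag{5.4}$$

**Lemma 5.2.** *Suppose that no multiplier exists, and let $\rho$ and $a$ be as in Lemma 5.1. There is a nonzero $Y\in\ker A^T$ such that, as $\tau\to\infty$,*

$$\big(\tau^{-a}\hat y(a/\tau),\ \tau^{1-a}\hat w(a/\tau),\ \tau^\rho h(\hat y(a/\tau))\big)\to(Y,W,H),\tag{5.5}$$

*where $W=-aMY$ and $H=a^2Q(Y)/\rho>0$. In particular, $a\langle W,Y\rangle=-\rho H$.*

*Proof.* Take any $y'$ and put $u=\hat y(\lambda)-y'$. By (3.3), (3.4), (5.4) and $\lambda<1$,
$$h(y')\ge h(\hat y)+\lambda Q(u)+\lambda\langle My',u\rangle\ge h(\hat y)+\frac{\lambda\mu}2\|u\|^2-\frac{\lambda L^2}{2\mu}\|y'\|^2.$$
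Therefore

$$h(\hat y(\lambda))+\lambda\|\hat y(\lambda)\|^2\asymp P(\lambda)\asymp\lambda^\rho.\tag{5.6}$$

The definable curve $\tau^{-a}\hat y(a/\tau)$ is thus bounded, so it has a limit $Y$. By (3.2), $A^T\hat y$ is bounded, and hence $A^TY=0$. The second limit in (5.5) follows from (5.4).

By (F2) and (2.1),
$$\frac d{d\tau}h(\hat y(a/\tau))=-\tau^{-1-\rho}\big(a^2Q(Y)+o(1)\big).$$
Integration from $\tau$ to $\infty$ gives the third limit. If $Y=0$, the left side of (5.6) would be $o(\lambda^\rho)$. Hence $Y\neq0$. ∎

We now show that the algorithm has the same limits. The Lyapunov function is a Bregman distance to the path in rescaled variables. This borrows the idea of the relative entropy method for self-similar solutions of diffusion equations [7]. It does not require $M$ to be symmetric.

**Theorem 5.3 (dual asymptotics).** *Under Assumption 4.1, let $\bar v$ be any point for which no multiplier exists. With the notation of Lemma 5.2,*
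$$t^{-a}y^t\to Y,\qquad t^{1-a}s^t\to aY,\qquad t^{1-a}w^t\to W,\qquad t^\rho\delta_t\to H.$$

*Proof.* By (4.1), the sequences
$$Y_t=t^{-a}y^t,\qquad S_t=t^{1-a}s^t,\qquad W_t=t^{1-a}w^t=-MS_t,\qquad H_t=t^\rho\delta_t$$
are bounded. Put
$$U_t=S_t-aY,\qquad E_t=H_t-H-\langle W,Y_t-Y\rangle.$$

*Step 1: a Lyapunov inequality.* Apply the subgradient inequality in both directions between $y^t$ and $\hat y(a/t)$, and multiply by $t^\rho=t^{1-2a}$. By (5.5),
$$E_t\ge-o(1),\qquad H\ge H_t+\langle W_t,Y-Y_t\rangle-o(1).$$
By (5.1), $a\langle W_t,Y_t\rangle=-\rho H_t+o(1)$. So the second inequality becomes

$$\rho H_t+a\langle W_t,Y\rangle\le a(H-H_t)+o(1).\tag{5.7}$$

The definitions and (3.5) give
$$t(Y_t-Y_{t-1})=U_t-a(Y_t-Y)+o(1),\qquad t(H_t-H_{t-1})\le\rho H_t-Q(S_t)+o(1).$$
Since $A^TY=0$, expansion of the quadratic form gives
$$Q(S_t)=Q(U_t)-a\langle W_t,Y\rangle-\langle W,U_t\rangle.$$
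When these three relations are combined, the terms $\langle W,U_t\rangle$ cancel. With (5.7), we obtain

$$\begin{aligned}
t(E_t-E_{t-1})&\le\rho H_t+a\langle W_t,Y\rangle+a\langle W,Y_t-Y\rangle-Q(U_t)+o(1)\\
&\le-aE_t-\mu\|U_t\|^2+o(1).
\end{aligned}\tag{5.8}$$

*Step 2: convergence of $Y_t$ and $H_t$.* By (5.8), $(1+a/t)E_t\le E_{t-1}+o(1/t)$. Since $\prod_t(1+a/t)=\infty$, this implies $\limsup E_t\le0$. Hence $E_t\to0$. Dividing (5.8) by $t$ and summing gives

$$\frac1q\sum_{q/2<t\le q}\|U_t\|^2\to0\qquad(q\to\infty).\tag{5.9}$$

Now $y^q=\sum_{t\le q}t^{a-1}(aY+U_t)$. Split this sum into dyadic blocks and use (5.9) and $a>0$. This gives $y^q=q^aY+o(q^a)$. Thus $Y_t\to Y$, and $H_t\to H$ because $E_t\to0$.

*Step 3: convergence of the steps.* By Step 2, (5.1) and Lemma 5.2,
$$a\langle MU_t,Y\rangle=a\langle W-W_t,Y\rangle=-\rho H+\rho H_t+o(1)\to0.$$

Fix $\eta\in(0,1/2)$. By (5.9), we can choose $p=p(q)\in[(1-\eta)q,q]$ with $U_p\to0$ as $q\to\infty$. Apply Lemma 3.2 with $\bar s=aq^{a-1}Y$. For $p\le t\le q$,
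$$q^{1-a}u^t=U_t+O(\eta),\qquad|\langle Mu^t,\bar s\rangle|\le q^{2a-2}\big(o(1)+O(\eta)\big),$$
with constants independent of $\eta$. The lemma gives $\limsup_q\|U_q\|=O(\sqrt\eta)$. As $\eta$ is arbitrary, $S_t\to aY$, and hence $W_t\to W$. ∎

## 6. Convergence rate of the primal iterates

### 6.1. Generic points

Inequality (3.2) bounds $\|x^t-x^*\|$ only by $\sqrt{2\delta_t}$. To do better, we differentiate with respect to the point being projected. Write $h_v$ and $x^*(v)$ for the objects associated with $\bar v=v$.

Suppose that $y(v)$ and $h_v(y(v))$ are differentiable at $v$, and let $w\in\partial h_v(y(v))$. The gradient of $\frac12\operatorname{dist}(v,C)^2$ is $v-x^*(v)$. Applying (2.1) to $\sigma_D$, we obtain

$$v-A^Ty(v)-x^*(v)=\nabla_v\big[h_v(y(v))\big]-Dy(v)^Tw.\tag{6.1}$$

**Proposition 6.1.** *There is a closed definable set $Z\subset\mathbb R^n$ of dimension less than $n$ such that the following hold for every $\bar v\notin Z$.*

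1. *There is $K$ such that $\|\bar v-A^Ty-x^*\|\le K\big(h(y)+\|y\|\|w\|\big)$ whenever $w\in\partial h(y)$.*
2. *If no multiplier exists, there is a vector $\bar u$ such that $\tau_k^\rho(\bar v-A^Ty_k-x^*)\to\bar u$ whenever $\tau_k\to\infty$, $w_k\in\partial h(y_k)$ and*
$$\big(\tau_k^{-a}y_k,\ \tau_k^{1-a}w_k,\ \tau_k^\rho h(y_k)\big)\to(Y,W,H).$$

*Proof.* We show that each assertion fails only within a definable set with empty interior. The closure of the union of these sets is then $Z$.

(1) The set where the assertion fails is definable. Suppose that it contains an open box $U$. For $v\in U$ and $\tau>0$, choose $y(v,\tau)$ and $w(v,\tau)\in\partial h_v(y(v,\tau))$ definably with

$$\|v-A^Ty-x^*(v)\|>\tau\big(h_v(y)+\|y\|\|w\|\big).\tag{6.2}$$

By (F1), we may shrink $U$ so that each of the maps $y(v,\tau)$ and $h_v(y(v,\tau))$ either vanishes for large $\tau$ or has one fixed exponent on $U$. Divide by the corresponding powers of $\tau$ and apply Lemma 2.1. For $v$ in a smaller box this gives, as $\tau\to\infty$,
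$$\|D_vy\|=O(\|y\|),\qquad\|\nabla_v[h_v(y)]\|=O(h_v(y)).$$
Now (6.1) contradicts (6.2).

(2) Fix $\rho\in\mathcal R\cap(0,1)$. By Lemma 5.1, the set $\Omega$ of points that have no multiplier and have exponent $\rho$ is described by $P(\lambda)\asymp\lambda^\rho$. It is therefore definable. By (5.5), $Y$, $W$ and $H$ are definable functions on $\Omega$. After discarding a definable set with empty interior, we may assume that $\Omega$ is open and that these functions are $C^1$. Put
$$\bar u(v)=\nabla H(v)-DY(v)^TW(v).$$

For $\varepsilon>0$, let $G(v,\varepsilon,\tau)$ be the infimum of the distance from $(\tau^{-a}y,\tau^{1-a}w,\tau^\rho h_v(y))$ to $(Y(v),W(v),H(v))$, taken over all pairs with $w\in\partial h_v(y)$ and

$$\big\|\tau^\rho(v-A^Ty-x^*(v))-\bar u(v)\big\|\ge\varepsilon.\tag{6.3}$$

The function $G$ is definable, so it has a limit in $[0,\infty]$ as $\tau\to\infty$. The assertion with the vector $\bar u(v)$ fails exactly when this limit is zero for some $\varepsilon>0$. This is a definable condition on $v$.

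Suppose that it holds on an open set. There we choose $\varepsilon(v)$ and pairs $(y(v,\tau),w(v,\tau))$ definably, so that (6.3) holds and the rescaled triples converge to $(Y,W,H)$. By Lemma 2.1 and (6.1), for $v$ in a smaller open set,
$$\tau^\rho(v-A^Ty-x^*(v))=\nabla_v[\tau^\rho h_v(y)]-D_v[\tau^{-a}y]^T(\tau^{1-a}w)\to\bar u(v).$$
This contradicts (6.3). Since $\mathcal R$ is finite, the proof is complete. ∎

### 6.2. The exact rate

**Theorem 6.2 (exact primal rate).** *Let $C_1,\dots,C_\ell$ be closed convex sets definable in a polynomially bounded o-minimal structure, with $\bigcap_iA_i^{-1}C_i\ne\emptyset$. There are a closed definable set $Z\subset\mathbb R^n$ of dimension less than $n$ and a finite set $\mathcal K\subset(0,\infty)\setminus\{1\}$ such that, for every $\bar v\notin Z$, exactly one of the following holds.*

1. *A multiplier exists, and $e_t=O(c^t)$ for some $c\in(0,1)$.*
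2. *A multiplier exists, and $e_t\asymp t^{-\kappa}$ for some $\kappa\in\mathcal K$ with $\kappa>1$.*
3. *No multiplier exists. Then $V(\varepsilon)\asymp\varepsilon^\nu$ for some $\nu\in(0,1)$, and $e_t\asymp t^{-\kappa}$ with $\kappa=\nu/(2-\nu)\in\mathcal K$. Moreover, with $\hat x$ defined by (5.3), the following limits exist and satisfy*
$$\lim_{t\to\infty}t^\kappa(x^t-x^*)=\lim_{t\to\infty}t^\kappa\Big(\hat x\Big(\frac{1-\kappa}{2t}\Big)-x^*\Big)\ne0.$$

*If the sets are semialgebraic, then $Z$ can be taken semialgebraic and $\mathcal K\subset\mathbb Q$.*

*Proof.* Take $Z$ from Proposition 6.1, and let $\mathcal K=\{\min(\rho,(1+\rho)/2):\rho\in\mathcal R\}$. Recall that $e_t\asymp\|x^t-x^*\|+\|w^t\|$.

In case 1 of Proposition 4.2, (3.2) and (3.5) give $e_t\lesssim\sqrt{\delta_{t-1}}$. This is item 1.

Suppose that (4.1) holds with $\rho>1$. Then $y^t$ is bounded and $\delta_t=o(\|w^t\|)$. Proposition 6.1(1) gives $\|x^t-x^*\|\lesssim\|w^t\|$. Thus $e_t\asymp t^{-(1+\rho)/2}$, which is item 2.

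Suppose that $\rho<1$. By Lemma 5.1, no multiplier exists and $\nu=2\rho/(1+\rho)$, so $\kappa=\rho$. By Theorem 5.3 and Lemma 5.2, Proposition 6.1(2) applies both to $(y^t,w^t)$ and to $(\hat y(a/t),\hat w(a/t))$. Hence both limits equal $\bar u$. By (5.1) and (5.2),
$$\langle\bar v-x^*,\bar u\rangle=\lim_{t\to\infty}t^\rho\big(f(x^*)-f(x^t)\big)=(1+\rho/a)H>0,$$
so $\bar u\ne0$. Finally, $\|w^t\|=o(t^{-\rho})$, and so $e_t\asymp t^{-\rho}$. ∎

**Corollary 6.3.** *In the setting of Theorem 6.2, let $\bar v\notin Z$.*

1. *If [20, Assumption 4.1] holds with $\alpha\in(0,1)$, then $e_t=O(t^{-1/(1-\alpha)})$.*
2. *If $\operatorname{dist}(x,C)=O(\operatorname{dist}(Ax,D)^{\nu_0})$ on every bounded set, where $0<\nu_0\le1$, then $e_t=O(t^{-\nu_0/(2-\nu_0)})$.*

*Proof.* (1) By [20, Proposition 3.3 and Theorem 4.7], a multiplier exists and $\delta_t^{1/(1+\alpha)}\lesssim\|w^t\|$. Unless convergence is linear, (4.1) gives $\rho/(1+\alpha)\ge(1+\rho)/2$. This is equivalent to $(1+\rho)/2\ge1/(1-\alpha)$.

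(2) The minimizers in the definition of $V$ lie in $B(\bar v,\|\bar v-x^*\|)$. They are therefore within $O(\varepsilon^{\nu_0})$ of $C$, so $V(\varepsilon)=O(\varepsilon^{\nu_0})$. Thus $\nu\ge\nu_0$ in item 3 of the theorem. In the other two cases $e_t=o(1/t)$. ∎

### 6.3. Examples

The first example shows that every positive rational $\kappa\ne1$ occurs for semialgebraic data on an open set of points $\bar v$. It also shows that Corollary 6.3(1) is sharp.

**Example 6.1 (all exponents occur).** Let $n=\ell=1$, $\bar v>0$, $p>1$, $0<\phi\le\pi/2$, and
$$C_1=\{z\in\mathbb R^2:\|z+(1,0)\|_p\le1\},\qquad A=(\cos\phi,\sin\phi)^T.$$
Then $x^*=0$. The set $C_1$ is semialgebraic when $p$ is rational.

*(a) Let $\phi=\pi/2$.* The normal cone of $C_1$ at $0$ is $\mathbb R_+(1,0)$, so no multiplier exists. Near $0$, the boundary of $C_1$ satisfies $-z_1\sim|z_2|^p/p$. This gives $\nu=1/p$ and $\kappa=1/(2p-1)$.

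The normal equation for the projection gives $b-\mathcal T(b)\sim\mathcal T(b)^{2p-1}/p$ as $b\downarrow0$. By (5.3), $\hat x(\lambda)\sim(p\bar v\lambda)^{1/(2p-1)}$. Theorem 6.2 therefore yields, for all but finitely many $\bar v>0$,
$$x^t\sim\left(\frac{p(p-1)\,\bar v}{(2p-1)\,t}\right)^{1/(2p-1)}.$$

*(b) Let $\phi<\pi/2$ and $p<2$.* Then [20, Assumption 4.1] holds with $\alpha=p-1$; see [20, Example 4.2]. Put $g=(-\sin\phi,\cos\phi)$ and $\theta_t=\langle g,y^t\rangle+\bar v\tan\phi$. The algorithm reads
$$z^t=\operatorname{Proj}_{C_1}\big((\bar v/\cos\phi,0)+\theta_{t-1}g\big),\qquad\theta_t=\theta_{t-1}-\langle g,z^t\rangle,\qquad x^t=A^Tz^t.$$

For $0<\theta\le\theta_0$, the point being projected lies outside $C_1$. Its projection $z$ satisfies $z_1\le0<z_2$ and
$$z_2+c(\theta)z_2^{p-1}=\theta\cos\phi,$$
where $c(\theta)>0$ and $c(\theta)\to\bar v/\cos\phi$ as $\theta\downarrow0$. In particular, $z\ne\theta g$. Nonexpansiveness gives $\|z\|\le\theta$. Thus $0<\langle g,z\rangle<\theta$, and $\theta_t$ decreases to $0$ without reaching it.

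As $\theta\downarrow0$, we have $\langle g,z\rangle\asymp\|z\|\asymp\theta^{1/(p-1)}$. Hence $\theta_t\asymp t^{-(p-1)/(2-p)}$, and for every $\bar v>0$,
$$e_t\asymp t^{-1/(2-p)}=t^{-1/(1-\alpha)}.$$

The exceptional set cannot be removed from Theorem 6.2. The explicit iterates in [20, Example 5.1] already give $e_t\asymp1/t$, the one exponent that the theorem excludes. At an exceptional point there may even be no power law.

**Example 6.2 (a logarithmic factor).** On $\mathbb R\times\mathbb R^2$, consider the convex semialgebraic function
$$F(\zeta,\omega)=\tfrac14\|\omega\|^4+\tfrac12\max(0,\zeta+\omega_2^2)^2,$$
with conjugate $F^*$. For a small $\epsilon>0$, put $\theta^0=(\epsilon,\epsilon/2)$. Let $\ell=1$, $n=2$, $\bar v=(1,0)$, $A(r,\xi)=(r,\xi,0,0)$, and
$$C_1=\{(r,\xi,u)\in\mathbb R\times\mathbb R\times\mathbb R^2:\ r+F^*(\xi,u)\le\langle\theta^0,u\rangle\}.$$
Since $F^*\ge0=F^*(0)$, we have $x^*=0$.

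Let $\eta^t$ consist of the last two coordinates of $y^t$, and put $\theta^t=\theta^0+\eta^t$. Write $\theta=\theta^{t-1}$ and $z^t=(r,\xi,u)$. Then
$$z^t=\operatorname{Proj}_{C_1}(1,0,\theta-\theta^0),\qquad\theta^t=\theta-u,\qquad x^t=(r,\xi).$$
The point $(1,0,-\theta^0)$ projects to $0$, so $\|z^t\|\le\|\theta\|$. For small $\theta$, the projection conditions are
$$r=\langle\theta^0,u\rangle-F^*(\xi,u),\qquad(\xi,u)=\nabla F\Big(\frac{-\xi}{1-r},\omega\Big),\qquad\omega:=\theta^0+\frac{\eta^t}{1-r}.$$
They give
$$\xi=\frac{1-r}{2-r}\,\omega_2^2,\qquad u=\|\omega\|^2\omega+(0,2\xi\omega_2),\qquad\omega=\theta+O(|r|+\|u\|).$$

Starting from $\omega=O(\|\theta\|)$, we obtain $u=O(\|\theta\|^3)$. The Fenchel equality then gives $F^*(\xi,u)=O(\|\theta\|^4)$, so $r=O(\|\theta\|^3)$. With constants independent of $\epsilon$, it follows that
$$\theta^t=\theta-\|\theta\|^2\theta-(0,\theta_2^3)+O(\|\theta\|^5),\qquad\xi=\tfrac12\theta_2^2+O(\|\theta\|^4).$$

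Put $k=\theta_2/\theta_1$. As long as $0<k\le1/2$ and $0<\theta_1\le4\epsilon k^2$, the next values are
$$\theta_1^+=\theta_1\big(1-\theta_1^2(1+k^2+O(\epsilon^2))\big),\qquad k^+=k\big(1-\theta_1^2k^2(1+O(\epsilon^2))\big).$$
The two conditions hold initially, and for small $\epsilon$ these formulas preserve them.

The increments of $\theta_1^{-2}$ are of order $1$, so $\theta_1^2\asymp1/t$. The increments of $k^{-2}$ are then of order $1/t$, so $k^2\asymp1/\log t$. Consequently,
$$e_t\asymp\|x^t-x^*\|\asymp k^2\theta_1^2\asymp\frac1{t\log t}.$$

## References

[1] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[2] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

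[3] J. M. Borwein, G. Li and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim., 24 (2014), pp. 498–527.

[4] J. P. Boyle and R. L. Dykstra, *A method for finding projections onto the intersection of convex sets in Hilbert spaces*, in Advances in Order Restricted Statistical Inference, Lecture Notes in Statist. 37, Springer, 1986, pp. 28–47.

[5] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., 24 (1967), pp. 82–90.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems, 18 (2002), pp. 441–453.

[7] J. A. Carrillo and G. Toscani, *Asymptotic $L^1$-decay of solutions of the porous medium equation to self-similarity*, Indiana Univ. Math. J., 49 (2000), pp. 113–142.

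[8] B. Choi and P.-K. Hung, *Thom's gradient conjecture for nonlinear evolution equations*, arXiv:2405.17510.

[9] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., 25 (2015), pp. 1211–1239.

[10] F. Deutsch and H. Hundal, *The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case*, Numer. Funct. Anal. Optim., 15 (1994), pp. 537–565.

[11] T. Do, A. Jentzen and B. Kuckuck, *On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials*, arXiv:2610.29211.

[12] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[13] N. Gaffke and R. Mathar, *A cyclic projection algorithm via duality*, Metrika, 36 (1989), pp. 29–54.

[14] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

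[15] K. Kurdyka, T. Mostowski and A. Parusiński, *Proof of the gradient conjecture of R. Thom*, Ann. of Math., 152 (2000), pp. 763–792.

[16] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math., 42 (1998), pp. 347–356.

[17] C. Miller, *Expansions of the real field with power functions*, Ann. Pure Appl. Logic, 68 (1994), pp. 79–94.

[18] H. Ochiai, Y. Sekiguchi and H. Waki, *Exact convergence rates of alternating projections for nontransversal intersections*, arXiv:2108.06026.

[19] P. Pinto, *On the finitary content of Dykstra's cyclic projections algorithm*, arXiv:2306.09791.

[20] X. Wang and T. K. Pong, *Convergence rate analysis of a Dykstra-type projection algorithm*, arXiv:2301.03026.

[21] *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, preprint, arXiv:2612.49630.
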